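# Drifting Tables: A Sharp Convergence Threshold for the Value and Advantage Components of V-Share

Claude

*Autonomous unpublished manuscript*

## Abstract

V-Share learns an action-value function as the sum of a value table and an advantage table, and its convergence theory concerns only the sum. We ask whether the tables themselves converge. Let the advantage and value stepsizes have orders $t^{-p}$ and $t^{-q}$. The tables converge under a fixed behavior policy, and under every persistent exploration rule if $p+2q>2$. For $\epsilon$-greedy exploration this condition is sharp. If $p+2q\le2$, then at every state with noisy tied optimal actions the value tends to $-\infty$ and all advantages tend to $+\infty$ almost surely, although their sum converges to $Q^\star$. On a single timescale the critical exponent is $2/3$.

This drift can also change the action values. When optimal actions come in duplicated pairs, a vanishing weight decay multiplies the leading maximization bias of two-timescale V-Share by exactly $(\beta+\epsilon)/(1+\beta)$, where $\beta$ is the residual weight. A one-line change to the value update removes the leading bias for any number of duplicates.

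## 1 Introduction

Q-learning (Watkins & Dayan, 1992) stores one number for each state-action pair and moves it toward a sampled Bellman target. Advantage-based methods (Baird, 1993; Wang et al., 2016) store a state value $V(s)$ and advantages $A(s,a)$, and act on $Q=V+A$. One observation then informs all actions at a state. The representation is redundant, since any amount can be moved from $V(s)$ to $A(s,\cdot)$ without changing $Q$.

V-Share (Saha et al., 2026) is such a method. Its distinctive step is to divide the advantage update by the probability of the sampled action. Saha et al. prove that $Q_t\to Q^\star$ under a fixed behavior policy, and note that they make no claim about $V_t$ and $A_t$ separately. Their deep implementation explores $\epsilon$-greedily and applies a small weight decay to both components to resolve the redundancy.

The redundancy looks harmless. The stepsizes are square-summable, the mean temporal-difference error vanishes in the limit, and a small weight decay should have a correspondingly small effect. We therefore ask:

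*Do the two tables of V-Share converge, and can their behavior affect the action values?*

**Contributions.**

1. We give an exact identity for the split between the tables. Under $\epsilon$-greedy exploration, each time the greedy action is overtaken, value moves from $V$ to $A$, and it never moves back.
2. We prove a sharp stepsize threshold for convergence of the tables, and find the almost-sure order of divergence below it.
3. We prove, for general MDPs, a balance law between these overtakings and the overestimation of the greedy action. A weight decay of smaller order than the bias changes its leading coefficient.
4. For pairs of duplicated actions we compute the drift and the bias in closed form. For any number of duplicates, a variant of V-Share has no leading-order bias.

**Related work.** Wang et al. (2016) pointed out that the decomposition is not identifiable. Daley et al. (2025) observed a linear invariant of tabular dueling Q-learning and introduced the $\ell_2$ penalty that V-Share adopts. Lee (2026) analyzes the induced $Q$-dynamics. Linear invariants rule out our phenomenon for the unweighted, unregularized updates, so the importance weight is essential. In smooth optimization, discretization and noise break conservation laws at second order in the stepsize (Kunin et al., 2021; Li et al., 2022). Here the order is $3/2$.

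Bravo & Cominetti (2022) obtain the exponent $2/3$ as a sufficient condition for stochastic iterations of nonexpansive maps. Our sufficient condition has the same origin, but their theorem does not cover the discontinuous $\epsilon$-greedy dynamics. Our main work is the converse.

The closest results on maximization bias are those of Zhang et al. (2024) and Zhang & Xie (2026). They show that ties can give constant-stepsize Q-learning a stationary bias of square-root order, and they cancel it by combining runs at several stepsizes. Double Q-learning (van Hasselt, 2010) uses a second action-value table. Our laws hold almost surely on one trajectory, with decreasing stepsizes and iterate-dependent exploration. Our cancellation uses only the existing value table, although it covers a narrower class of ties than extrapolation does.

We borrow the term *churn* from Schaul et al. (2022). Our churn is the stability term in the regret of follow-the-leader (Kalai & Vempala, 2005), and a discrete analogue of the local time in Tanaka's formula. Averaging test functions along a decreasing-stepsize scheme follows Lamberton & Pagès (2002). Feeding accumulated temporal-difference errors back as a reward offset is the idea of differential Q-learning (Wan et al., 2021). Here weight decay produces such an offset at each state.

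## 2 Problem Setup

**Discounted MDP and exploration.** Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $r(s,a)\in[0,1]$ and $\gamma\in(0,1)$. Write $\mathcal T$ for the Bellman optimality operator, $Q^\star$ for its fixed point, and $V^\star(s)=\max_aQ^\star(s,a)$. All norms are sup norms. Put
$$\sigma^2(s,a)=\gamma^2\operatorname{Var}_{s'\sim P(\cdot|s,a)}V^\star(s').$$
A state is **tied** if it has at least two optimal actions. It is **noisy** if $\sigma(s,a)>0$ for some optimal action $a$.

Let $\mathcal F_t$ be the history through $s_t$, with conditional expectation $\mathbb E_t$. The action $a_t$ is drawn from an $\mathcal F_t$-measurable policy $\pi_t(\cdot|s_t)$. We assume the following throughout.

**Assumption 1 (Persistent exploration).** The uniform policy induces an irreducible state chain, and $\pi_t(a|s)\ge b>0$ for all $t,s,a$.

Let $g_t(s)$ maximize $Q_t(s,\cdot)$, with ties broken in a fixed order. For $\epsilon\in(0,1]$, the **$\epsilon$-greedy** rule is
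$$\pi_t(a|s)=(1-\epsilon)\mathbf 1\{a=g_t(s)\}+b,\qquad b=\epsilon/|\mathcal A|.$$

**V-Share with weight decay.** The initial tables are deterministic. Let $Q_t(s,a)=V_t(s)+A_t(s,a)$ and $\delta_t=r(s_t,a_t)+\gamma\max_aQ_t(s_{t+1},a)-Q_t(s_t,a_t)$. Only the visited state is updated:
$$
\begin{aligned}
V_{t+1}(s_t)&=V_t(s_t)+\alpha_t\big[\delta_t-\lambda_tV_t(s_t)\big],\\
A_{t+1}(s_t,a)&=A_t(s_t,a)+\eta_t\Big[\frac{\beta\,\mathbf 1\{a_t=a\}}{\pi_t(a|s_t)}\delta_t-\lambda_tA_t(s_t,a)\Big].
\end{aligned}\tag{1}
$$
The stepsizes are $\tau_t:=\beta\eta_t=c_\tau(t+h)^{-p}$ and $\alpha_t=c_\alpha(t+h)^{-q}$, with positive constants and $\frac12<p<1$. We study four regimes.

- **S (single timescale):** $\eta_t=\alpha_t$, $\lambda_t=0$, and $(1-\gamma)\beta>1+\gamma-2b$.
- **T (two timescales):** $p<q\le1$, $\lambda_t=0$, and any $\beta>0$.
- **R (regularized):** $p<q$, any $\beta>0$, and $\lambda_t=c_\lambda(t+h)^{-m}$ with $c_\lambda>0$ and $p/2<m<1-q$.
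- **G (greedy sharing):** as R, with $\epsilon$-greedy exploration and the value update replaced by $V_{t+1}(s_t)=V_t(s_t)+\alpha_t\mathbf 1\{a_t=g_t(s_t)\}\delta_t$.

Regimes S and T are the two algorithms of Saha et al., with their conditions on $\beta$. Regime R is a tabular, online counterpart of their regularized implementation. Its two inequalities on $m$ say that $\lambda_t=o(\sqrt{\tau_t})$ and $t\alpha_t\lambda_t\to\infty$.

## 3 Main Results

We first identify what controls the split between the tables. We then prove the threshold and determine its consequences for $Q_t$.

### 3.1 A Broken Conservation Law

Define the **churn** at $s$ by
$$\ell_t(s)=\max_aQ_{t+1}(s,a)-Q_{t+1}(s,g_t(s))\ge0.$$
It is the margin by which the greedy action is overtaken at time $t$. Let $\Phi_t(s)=(1-\epsilon)\max_aQ_t(s,a)+\frac{\epsilon}{|\mathcal A|}\sum_aQ_t(s,a)$ and $\omega_t=\alpha_t/(\alpha_t+\tau_t)$. We write $\Delta x_t=x_{t+1}-x_t$.

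**Lemma 3.1 (Split identity).** In regimes S and T,
$$\Delta V_t(s)=\omega_t\sum_a\pi_t(a|s)\,\Delta Q_t(s,a).\tag{2}$$
Under $\epsilon$-greedy exploration this becomes
$$\Delta V_t(s)=\omega_t\big[\Delta\Phi_t(s)-(1-\epsilon)\ell_t(s)\big].\tag{3}$$

*Proof.* The sum in (2) equals $\mathbf 1\{s_t=s\}(\alpha_t+\tau_t)\delta_t$. For (3), the $\pi_t$-average of $Q_t(s,\cdot)$ is $\Phi_t(s)$, and that of $Q_{t+1}(s,\cdot)$ is $\Phi_{t+1}(s)-(1-\epsilon)\ell_t(s)$. ∎

In regime S, $\omega_t=1/(1+\beta)$. For a fixed policy, (2) telescopes and $V_t$ is an affine function of $Q_t$. For $\epsilon$-greedy exploration, (3) leaves a remainder of constant sign.

### 3.2 Convergence and Divergence of the Tables

Let $\Gamma_t=\sum_{k<t}\alpha_k\sqrt{\tau_k}$. It is bounded if $p+2q>2$, has order $\log t$ if $p+2q=2$, and has order $t^{1-q-p/2}$ otherwise.

**Theorem 3.2 (Convergence of the tables).** In regimes S and T, the following hold almost surely.

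1. For every exploration rule, $Q_t\to Q^\star$ and $\|V_t\|=O(1+\Gamma_t)$. If $p+2q>2$, both tables converge.
2. Suppose that $\pi_t(\cdot|s)=\Pi(Q_t)$ for a map $\Pi$ that is Lipschitz near $Q^\star$. Then $V_t(s)$ and $A_t(s,\cdot)$ converge for all admissible $p,q$.

**Proof sketch.** Appendix A shows that the Bellman residual has order $\sqrt{\tau_t}$ on average. This bounds the mean increment of $V_t$ and gives the first part. For the second, replace $\pi_t$ in (2) by its limit. The conditional mean of the error is quadratic in $\|Q_t-Q^\star\|$, and is summable. Appendix D has the details.

*Implications of Theorem 3.2.* The second part covers fixed policies, fixed-temperature softmax mixed with uniform exploration, and $\epsilon$-greedy exploration at untied states. At tied states, $\epsilon$-greedy exploration attains the largest order of drift that any rule can produce.

**Theorem 3.3 (Divergence of the tables).** Consider regime S or T with $\epsilon$-greedy exploration, $\epsilon<1$, and $p+2q\le2$. Let $s$ be tied and noisy. There are deterministic $c,C>0$ such that, almost surely,
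$$c\le\liminf_{t\to\infty}\frac{-V_t(s)}{\Gamma_t}\le\limsup_{t\to\infty}\frac{-V_t(s)}{\Gamma_t}\le C.$$
In particular, $V_t(s)\to-\infty$ and $A_t(s,a)\to+\infty$ for every action $a$.

**Proof sketch.** The estimated gap between tied actions has order $\sqrt{\tau_t}$ and moves in steps of order $\tau_t$. One expects an overtaking on a fraction $\sqrt{\tau_t}$ of the steps, and hence average churn of order $\tau_t^{3/2}$. The difficulty is that bootstrapping couples the gap to all other states, which might hold it away from zero. Appendix C excludes this with an exponential test function and a Gaussian bound on the time averages of the error. Appendix D completes the proof.

*Implications of Theorem 3.3.* At a tied noisy state, the tables converge if and only if $\sum_t\alpha_t\sqrt{\tau_t}<\infty$. On a single timescale this means $p>2/3$, so the Robbins–Monro conditions do not suffice. The effect also has consequences without exact ties.

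**Corollary 3.4 (Near ties).** Assume the hypotheses of Theorem 3.3 in regime S. Keep the rewards fixed, and let $P^{(n)}\to P$ be kernels for which $s$ is untied. Then the finite limits $V^{(n)}_\infty(s)$ tend to $-\infty$ in probability.

### 3.3 Weight Decay and Maximization Bias

At a state $s$, define the normalized average churn and the normalized one-step overestimation of the greedy action:
$$
L_t(s)=\frac1t\sum_{k<t}\frac{\ell_k(s)}{\tau_k^{3/2}},\qquad
B_t(s)=\frac1t\sum_{k<t}\mathbf 1\{s_k=s\}\frac{(Q_k-\mathcal TQ_k)(s,g_k(s))}{\sqrt{\tau_k}}.
$$

**Theorem 3.5 (Balance law).** Under $\epsilon$-greedy exploration, in all four regimes, almost surely $Q_t\to Q^\star$ and
$$
B_t(s)=\theta L_t(s)+o(1),\qquad
\theta=\begin{cases}1&\text{in T},\\[2pt] \dfrac{\beta+\epsilon}{1+\beta}&\text{in S and R},\\[6pt] 0&\text{in G}.\end{cases}
$$
Moreover, $\limsup L_t(s)\le C$. If $s$ is tied and noisy, then $\liminf L_t(s)\ge c>0$. Both constants are deterministic.

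**Proof sketch.** A quantity that stays on the scale $\sqrt{\tau_t}$ has vanishing normalized average drift. Applying this principle to $\max_aQ_t(s,a)$ and to each $Q_t(s,a)$ gives linear equations for the average residuals. In R and G, the value table supplies one more equation. Appendices B and C contain the full proof.

*Implications of Theorem 3.5.* Regimes T and R differ only by a decay of size $o(\sqrt{\tau_t})$, yet their coefficients differ when $\epsilon<1$. The reason is that the tables drift until $\lambda_tA_t$ has order $\sqrt{\tau_t}$. The decay then acts as a reward penalty comparable to the bias. The range of $m$ in regime R is nonempty exactly when $p+2q<2$, the interior of the divergent region.

In regime T, $\beta$ merely rescales a stepsize. With weight decay it sets $\theta$, which can take any value in $(\epsilon,1)$.

### 3.4 Exact Constants for Duplicated Actions

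In general $L_t$ may itself depend on the regime. We now treat a class in which the regimes can be compared exactly. Say that an MDP has **duplicated optimal actions** if, at each state, all optimal actions have the same transition law $P^\star(\cdot|s)$. Redundant actions of this kind are a standard motivation for value sharing.

Let $\sigma(s)$ be the common noise level of these actions. Let $d$ be the stationary distribution of $P_\epsilon=(1-\epsilon)P^\star+\epsilon P^{\rm unif}$, where $P^{\rm unif}$ is the kernel of the uniform policy. Write $w_k(s)=\max_aQ_k(s,a)-V^\star(s)$.

**Theorem 3.6 (Exact bias and drift).** Suppose that the MDP has duplicated optimal actions and exploration is $\epsilon$-greedy. In all four regimes, almost surely,
$$\frac1t\sum_{k<t}\frac{w_k}{\sqrt{\tau_k}}=\theta\,(I-\gamma P^\star)^{-1}(L_t/d)+o(1),\tag{4}$$
where the division is coordinatewise.

Suppose also that no state has more than two optimal actions. Put $J(s)=0$ at untied states, and at tied states put
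$$J(s)=\sqrt{\frac{v(s)}{4\pi}},\qquad v(s)=\sigma^2(s)\Big(\frac1b+\frac1{1-\epsilon+b}\Big).$$
Then, almost surely, $L_t/d\to J$ and
$$\frac{\sum_{k<t}w_k}{\sum_{k<t}\sqrt{\tau_k}}\longrightarrow\theta\,(I-\gamma P^\star)^{-1}J.\tag{5}$$
In regimes S and T with $p+2q\le2$, also
$$V_t(s)/\Gamma_t\longrightarrow-(\theta-\epsilon)\,d(s)J(s).\tag{6}$$

**Proof sketch.** Eventually the greedy residual is linear in $w_k$, so Theorem 3.5 gives (4). The gap between two duplicates is an approximate Ornstein–Uhlenbeck process, and its limiting coefficients are the same in every regime. Stein's equation identifies its mean absolute value. See Appendix E.

*Implications of Theorem 3.6.* Since $J$ does not depend on the regime, (5) compares the algorithms at equal stepsizes $\tau_t$. In regime G, (4) shows that the time average of $\max_aQ_k$ has error $o(\sqrt{\tau_t})$ for any number of duplicates.

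## 4 A Worked Example

Take two states $\{0,1\}$, two actions, rewards $r(s,a)=s$, and uniform transitions. Both states are tied and noisy, with $\sigma=\gamma/2$ and $d=1/2$. Hence
$$J=\frac{\gamma}{2\sqrt{\pi\epsilon(2-\epsilon)}}.$$
For $\epsilon<1$, in regime S with $p=0.6$, both value entries decrease like $-t^{0.1}$.

Now take $p=0.55$, $q=0.6$, $\beta=1$ and $\epsilon=0.05$. The normalized bias in (5) is $J/(1-\gamma)$ without decay. With $\lambda_t=c_\lambda(t+h)^{-1/3}$ it is $0.525\,J/(1-\gamma)$, however small $c_\lambda>0$ is. With greedy sharing it is zero.

## 5 Discussion and Future Work

**Key take-aways.** **First**, importance weights that follow the greedy action turn policy churn into a one-way transfer between the tables. **Second**, convergence of the tables requires a stronger stepsize condition than convergence of their sum. **Third**, a penalty introduced for identifiability can change the leading error of the action values, and can be used to reduce overestimation.

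**Future work.** Our results are tabular and asymptotic, and do not cover replay. We leave open the convergence of the tables at tied states that are not noisy when $p+2q\le2$. When tied actions have different transition laws, regime G removes the one-step overestimation $B_t$, but we do not claim that it removes the whole bias of $\max_aQ_t$.

# Appendix

## Overview of the Appendix

Appendix A bounds the fluctuations of $Q_t$. Appendices B and C prove Theorem 3.5. Appendix D proves the results on the tables, and Appendix E proves Theorem 3.6.

The constants $c,C>0$ are deterministic and may change between lines. The word "eventually" and the symbols $O$ and $o$ refer to almost every sample path.

## A Fluctuations of the Action Values

Put $e_k=Q_k-Q^\star$ and $R_k=\mathcal TQ_k-Q_k$, so that $\|R_k\|\le2\|e_k\|$. Also put
$$\bar R_k(s)=\sum_a\pi_k(a|s)R_k(s,a),\quad y_k=\lambda_kV_k,\quad \rho_k=\frac{\alpha_k}{\tau_k},\quad I_k(s)=\mathbf 1\{s_k=s\}.$$
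Suppressing the state $s$, the update (1) reads
$$\Delta V_k=\alpha_k\big\{I_k[\bar R_k-y_k]+M^V_{k+1}\big\},\tag{7}$$
$$\Delta Q_k(a)=\tau_k\Big\{I_k\Big[R_k(a)+\rho_k\bar R_k+\Big(\frac1\beta-\rho_k\Big)y_k-\frac{\lambda_k}\beta Q_k(a)\Big]+M^A_{k+1}(a)+\rho_kM^V_{k+1}\Big\}.\tag{8}$$
Here $M^V_{k+1}=I_k[\delta_k-\bar R_k]$ and $M^A_{k+1}(a)=I_k[\mathbf 1\{a_k=a\}\delta_k/\pi_k(a|s)-R_k(a)]$. They are martingale differences bounded by $C(1+\|Q_k\|)$.

**Proposition A.1.** Let $u_k=(\|e_k\|+\|y_k\|)/\sqrt{\tau_k}$. In all four regimes there are deterministic $c,C,\nu>0$ such that, almost surely and for every $s$,
$$u_k=O(\sqrt{\log k}),\qquad \limsup_t\frac1t\sum_{k<t}e^{cu_k^2}\le C,\qquad\liminf_t\frac1t\sum_{k<t}I_k(s)\ge\nu.$$

*Proof.* We treat S, T and R first.

**Step 1: blocks, visits and noise.** Set $t_0=0$, $n_j=\lceil1/\tau_{t_j}\rceil$ and $t_{j+1}=t_j+n_j$. Block $j$ is $[t_j,t_{j+1})$, and a subscript $[j]$ means evaluation at $t_j$. Since $t_{j+1}^{1-p}-t_j^{1-p}$ has a positive limit,
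$$t_j\asymp j^{1/(1-p)},\qquad n_j/t_j\asymp1/j.$$
Any fixed power of $k+h$ therefore varies over block $j$ by a factor $1+O(1/j)$.

By Assumption 1, given $\mathcal F_k$, each state appears among $s_k,\dots,s_{k+|\mathcal S|-1}$ with probability at least $c$. Azuma's inequality and Borel–Cantelli show that eventually every state is visited at least $\nu n_j$ times in block $j$. This proves the last claim.

Let $W_j=1+\|Q_{[j]}\|+\|y_{[j]}\|$. Gronwall's inequality gives $1+\|Q_k\|+\|y_k\|\le CW_j$ for $t_j\le k\le t_{j+1}$. Define
$$\xi_j=1+\frac1{W_j\sqrt{\tau_{[j]}}}\max_{t_j\le t\le t_{j+1}}\Big\|\sum_{k=t_j}^{t-1}\tau_k\,(M^A_{k+1},M^V_{k+1})\Big\|.$$
The squared stepsizes in the block sum to at most $C\tau_{[j]}$. The maximal Azuma inequality thus gives $\mathbb E_{t_j}e^{2c_0\xi_j^2}\le C$ for some $c_0>0$. By Borel–Cantelli and the martingale strong law,
$$\xi_j=O(\sqrt{\log j}),\qquad\limsup_i\frac1i\sum_{j\le i}e^{c_0\xi_j^2}\le C.\tag{9}$$
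By summation by parts, inserting nonincreasing positive weights into these noise sums multiplies their bound by at most the first weight.

**Step 2: contraction over a block.** For $y\in\mathbb R^{\mathcal S}$, let $Q^y$ be the optimal action-value function for the rewards $r(s,a)+y(s)/\beta$. The map $y\mapsto Q^y$ is Lipschitz, and $Q^0=Q^\star$. Within block $j$, put
$$y=y_{[j]},\qquad\tilde e_k=Q_k-Q^y,\qquad\tilde R(x)=\mathcal T(Q^y+x)-\mathcal TQ^y-x.$$
Then $R_k=\tilde R(\tilde e_k)-y/\beta$. Let $E_j=\|\tilde e_{t_j}\|$ and $Y_j=\|y\|$, so that $W_j\le C(1+E_j+Y_j)$.

Along the realized states and policies, define $x_{t_j}=\tilde e_{t_j}$ and
$$\Delta x_k(s,a)=\tau_kI_k(s)\Big[\tilde R(x_k)(s,a)+\rho_k\sum_{a'}\pi_k(a'|s)\tilde R(x_k)(s,a')\Big].$$
There is $\kappa>0$ with $1-\gamma-\rho_k(1+\gamma-2b)\ge\kappa$ for all large $k$. This holds in S because $\rho_k=1/\beta$, and otherwise because $\rho_k\to0$.

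Suppose that $\|x_k\|\le E_j$ and $s_k=s$, and put $\Lambda=1+\rho_k\pi_k(a|s)$. For large $k$, the row estimate used by Saha et al. gives
$$
\begin{aligned}
|x_{k+1}(s,a)|&\le(1-\tau_k\Lambda)|x_k(s,a)|+\tau_k\big[\gamma(1+\rho_k)+\rho_k(1-\pi_k(a|s))\big]E_j\\
&\le(1-\tau_k\Lambda)|x_k(s,a)|+\tau_k(\Lambda-\kappa)E_j.
\end{aligned}
$$
The slack $E_j-|x_k(s,a)|$ therefore stays nonnegative. Each visit to $s$ retains at least a fraction $1-C\tau_k$ of it and adds $\kappa\tau_kE_j$. The visit bound of Step 1 now gives $\|x_{t_{j+1}}\|\le(1-c)E_j$ eventually.

By (8), $\tilde e_k$ obeys the same recursion as $x_k$, with the noise added and with the extra term
$$\tau_kI_k\Big[\frac{y_k-y}\beta-\rho_k\Big(\frac y\beta+y_k\Big)-\frac{\lambda_k}\beta Q_k\Big].\tag{10}$$
This term is zero in S and T. In R, put $\chi_j=\rho_{[j]}\lambda_{[j]}$. The conditions on $m$ give $\lambda_{[j]}=o(\sqrt{\tau_{[j]}})$ and $1/j=o(\chi_j)$. From
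$$y_{k+1}=\frac{\lambda_{k+1}}{\lambda_k}\big(y_k+\lambda_k\Delta V_k\big)\tag{11}$$
we get $\|y_k-y\|\le C\chi_jW_j$ for $t_j\le k\le t_{j+1}$. Hence the bracket in (10) has norm at most $CD_j$, where
$$D_j:=\rho_{[j]}Y_j+\sqrt{\tau_{[j]}}\,\xi_jW_j\le o(1)(E_j+Y_j)+C\sqrt{\tau_{[j]}}\,\xi_j.\tag{12}$$
The last inequality also holds in S and T, where $Y_j=0$.

Gronwall's inequality gives $\|\tilde e_k-x_k\|\le CD_j$. Changing the reference point from $Q^{y_{[j]}}$ to $Q^{y_{[j+1]}}$ costs at most another $CD_j$. Thus
$$\|\tilde e_k\|\le E_j+CD_j,\qquad E_{j+1}\le(1-c)E_j+CD_j.\tag{13}$$

**Step 3: the slow table in regime R.** Sum (11) over the block, using (7), (13) and $R_k=\tilde R(\tilde e_k)-y/\beta$. This gives
$$\big|y_{[j+1]}(s)-(1-\chi_j(s))\,y(s)\big|\le C\chi_j(E_j+D_j)+o(\chi_j)Y_j,$$
where, eventually,
$$\chi_j(s):=(1+1/\beta)\sum_{k=t_j}^{t_{j+1}-1}I_k(s)\alpha_k\lambda_k\in[c\chi_j,C\chi_j].$$

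Let a hat denote division by $\sqrt{\tau_{[j]}}$. Consecutive normalizations differ by a factor $1+o(\chi_j)$. By (12) and (13), there are $c_1\in(0,1)$ and $C_1$ such that eventually
$$
\begin{aligned}
\hat E_{j+1}&\le(1-c_1)\hat E_j+o(1)\hat Y_j+C_1\xi_j,\\
\hat Y_{j+1}&\le(1-c_1\chi_j)\hat Y_j+C_1\chi_j(\hat E_j+\xi_j).
\end{aligned}\tag{14}
$$
Since $\chi_j$ decreases, $U_j=\hat Y_j+(2C_1/c_1)\chi_j\hat E_j$ eventually satisfies
$$U_{j+1}\le(1-c_1\chi_j/2)U_j+C_2\chi_j\xi_j.$$

Starting from zero at a large deterministic index, define
$$H_{j+1}=(1-c_1\chi_j/2)H_j+\chi_j(\xi_j-\mathbb E_{t_j}\xi_j).$$
Then $H_j$ is a deterministic linear combination of conditionally sub-Gaussian martingale differences. The sum $\Sigma_j$ of its squared coefficients obeys $\Sigma_{j+1}\le(1-c_1\chi_j/2)\Sigma_j+\chi_j^2$. Because $\chi_j/\chi_{j+1}=1+o(\chi_j)$, this gives $\Sigma_j\le C\chi_j$.

The sequence $\chi_j$ decays polynomially, so Borel–Cantelli yields $H_j\to0$. Subtract $C_2H_j$ from the recursion for $U_j$, and use $\mathbb E_{t_j}\xi_j\le C$ and $\sum_j\chi_j=\infty$. We obtain $\limsup\hat Y_j\le\limsup U_j\le C$.

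**Step 4: Gaussian averages.** In S and T, the first line of (14) holds with $\hat Y_j=0$. Since $\xi_j\ge1$, in all three regimes we eventually have
$$\hat E_{j+1}\le(1-c_1)\hat E_j+C\xi_j,\qquad u_k\le C(\hat E_j+\xi_j)\quad\text{in block }j.$$
Together with (9), this proves $u_k=O(\sqrt{\log k})$.

For $\psi(x)=e^{cx^2}$, convexity gives
$$\psi(\hat E_{j+1})\le(1-c_1)\psi(\hat E_j)+c_1\psi(C\xi_j/c_1).$$
Summing, $\sum_{j\le i}\psi(\hat E_j)\le O(1)+\sum_{j\le i}\psi(C\xi_j/c_1)$. For small enough $c$, (9) therefore bounds the limit superior of the average, over blocks, of $\max_ke^{cu_k^2}$. The block lengths are nondecreasing and $n_i/t_i\le C/i$. So the bound passes, up to a constant, to the average over time.

**Regime G.** In (7) and (8), replace $\bar R_k(s)$ by $(1-\epsilon+b)R_k(s,g_k(s))$ and delete the terms $-y_k$ and $-\rho_ky_k$. In $M^V$, replace $\delta_k$ by $\mathbf 1\{a_k=g_k(s)\}\delta_k$. In Step 2 the sharing weights now sum to at most one, so the row gap is at least $1-\gamma-2\rho_k$. In Step 3 the factor $1+1/\beta$ becomes $(1-\epsilon+b)/\beta$. All other estimates are unchanged. ∎

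## B The Balance Law

Write $\operatorname{avg}_t(x)=\frac1t\sum_{k<t}x_k$. For a fixed state $s$, write $\langle x\rangle=\operatorname{avg}_t(I_k(s)x_k/\sqrt{\tau_k})$. The symbol $\approx$ means that the difference tends to zero almost surely.

We have $\|\Delta Q_k\|\le C\tau_k(1+\|Q_k\|+\|y_k\|)$. This bound is $\mathcal F_k$-measurable and is $O(\tau_k)$. All one-step remainders below have such predictable bounds, so they pass through $\mathbb E_k$.

**Lemma B.1 (Averaging).**

(a) If $N_{k+1}$ are martingale differences with $\mathbb E_kN_{k+1}^2=O(1/\tau_k)$, then $\operatorname{avg}_t(N_{k+1})\approx0$.

(b) If $X_k$ is adapted, $X_k=O(\sqrt{\log k})$ and $\mathbb E_k(\Delta X_k)^2=O(\tau_k)$, then $\operatorname{avg}_t(\mathbb E_k\Delta X_k/\tau_k)\approx0$.

(c) If $f$ is Lipschitz, then $\operatorname{avg}_t(\mathbb E_k\Delta f(Q_k)/\tau_k^{3/2})\approx0$.

(d) Let $\mu_k>0$ be nonincreasing with $\sum_k\mu_k=\infty$. Every limit point of $\sum_{k<t}\mu_kx_k/\sum_{k<t}\mu_k$ lies between the lower and upper limits of $\operatorname{avg}_t(x)$.

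*Proof.* (a) Since $p<1$, we have $\sum_kk^{-2}/\tau_k<\infty$. The martingale $\sum_kN_{k+1}/(k+1)$ therefore converges, and Kronecker's lemma applies.

(b) Summation by parts gives $\operatorname{avg}_t(\Delta X_k/\tau_k)=O(\sqrt{\log t}/(t\tau_t))\to0$. Now use (a).

(c) We may assume $f(Q^\star)=0$. For $X_k=f(Q_k)/\sqrt{\tau_k}$, Proposition A.1 gives
$$\Delta X_k=\frac{\Delta f(Q_k)}{\sqrt{\tau_k}}+O\Big(\frac{\sqrt{\log k}}k\Big)=\frac{\Delta f(Q_k)}{\sqrt{\tau_k}}+o(\tau_k).\tag{15}$$
Apply (b).

(d) We have
$$\sum_{k<t}\mu_kx_k=\sum_{n=1}^{t-1}n(\mu_{n-1}-\mu_n)\operatorname{avg}_n(x)+t\mu_{t-1}\operatorname{avg}_t(x).$$
The coefficients are nonnegative and sum to $\sum_{k<t}\mu_k$. ∎

**Proof of Theorem 3.5, except for the lower bound.** Convergence of $Q_t$ follows from Proposition A.1. Fix $s$ and omit it from the notation. Since $\ell_k=O(\tau_k)$, part (a) gives
$$L_t\approx\operatorname{avg}_t(\mathbb E_k\ell_k/\tau_k^{3/2}).\tag{16}$$

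Apply (c) to $f(Q)=\max_{a'}Q(s,a')-Q(s,a)$. Its increment is $\ell_k+\Delta Q_k(g_k)-\Delta Q_k(a)$. The action-independent terms of (8) cancel, and the remaining decay term is $o(\tau_k^{3/2})$. Since $\langle R(g)\rangle=-B_t$, we obtain
$$\langle R(a)\rangle\approx L_t-B_t\quad\text{for every }a.\tag{17}$$
In particular $L_t\le4\operatorname{avg}_t(u)+o(1)$, which proves the upper bound. In S, T and R, the form of the $\epsilon$-greedy policy then gives
$$\langle\bar R\rangle\approx-(1-\epsilon)B_t+\epsilon(L_t-B_t)=\epsilon L_t-B_t.\tag{18}$$

In these three regimes, applying (c) to $f(Q)=Q(s,a)$ gives
$$\big\langle R(a)+\rho\bar R+(1/\beta-\rho)y\big\rangle\approx0.\tag{19}$$
In T we have $y=0$ and $\rho_k\to0$, so $B_t\approx L_t$. In S we have $y=0$ and $\rho_k=1/\beta$, so
$$\beta(L_t-B_t)+\epsilon L_t-B_t\approx0.\tag{20}$$
This is the stated value of $\theta$.

In R and G, $|V_k|\le u_k\sqrt{\tau_k}/\lambda_k$, and $\sqrt{\tau_k}/\lambda_k$ increases. Summation by parts gives
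$$\operatorname{avg}_t\Big(\frac{\Delta V_k}{\alpha_k\sqrt{\tau_k}}\Big)=O\Big(\frac{\sqrt{\log t}}{t\alpha_t\lambda_t}\Big)\longrightarrow0.$$
Part (a) removes the noise from this average. In R, (7) then gives $\langle y\rangle\approx\langle\bar R\rangle$, so (19) again yields (20). In G we get $(1-\epsilon+b)\langle R(g)\rangle\approx0$, which means $B_t\approx0$. ∎

## C Churn Persists at a Noisy Tie

Let $s$ be tied and noisy, and choose an optimal action $a^\circ$ with $\sigma:=\sigma(s,a^\circ)>0$. We prove that $\liminf L_t(s)\ge c>0$ in all four regimes.

**Step 1: an inequality for the gap.** Define
$$Z_k=\Big|Q_k(s,a^\circ)-\max_{a\ne a^\circ}Q_k(s,a)\Big|.$$
Because $s$ is tied, $Z_k\le2\|e_k\|$. Let $g_k'$ be the first maximizer of $Q_k(s,\cdot)$ among $a\ne a^\circ$. Put $\varsigma_k=1$ if $g_k(s)=a^\circ$, and $\varsigma_k=-1$ otherwise, in which case $g_k(s)=g_k'$. Set
$$\zeta_{k+1}=\varsigma_k\big[\Delta Q_k(s,a^\circ)-\Delta Q_k(s,g_k')\big]/\tau_k.$$
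Using $|x-x'|=2\max(x,x')-x-x'$, we get
$$Z_{k+1}\le2\max_aQ_{k+1}(s,a)-Q_{k+1}(s,a^\circ)-Q_{k+1}(s,g_k')=Z_k+\tau_k\zeta_{k+1}+2\ell_k.\tag{21}$$

The value update cancels in $\zeta_{k+1}$, leaving
$$\zeta_{k+1}=I_k\Big[\varsigma_k\Big(\frac{\mathbf 1\{a_k=a^\circ\}}{\pi_k(a^\circ|s)}-\frac{\mathbf 1\{a_k=g_k'\}}{\pi_k(g_k'|s)}\Big)\delta_k-\frac{\lambda_k}\beta Z_k\Big].$$
Thus $\zeta_{k+1}=O(1)$. The conditional variance of $\delta_k$ at $(s,a^\circ)$ tends to $\sigma^2$. Hence, eventually,
$$|\mathbb E_k\zeta_{k+1}|\le5I_k\|e_k\|,\qquad\mathbb E_k\zeta_{k+1}^2\ge I_k\sigma^2/2.\tag{22}$$

**Step 2: an exponential test function.** Fix $K>0$ and let $F_k=\exp(-KZ_k/\sqrt{\tau_k})$. By (15) and (21),
$$F_{k+1}\ge F_ke^{-K\sqrt{\tau_k}\zeta_{k+1}}\Big(1-\frac{2K\ell_k}{\sqrt{\tau_k}}-o(\tau_k)\Big).$$
The factor in front of the parenthesis is eventually at most $2$. Taylor expansion therefore gives
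$$\Delta F_k\ge F_k\Big(-K\sqrt{\tau_k}\,\zeta_{k+1}+\frac{K^2}2\tau_k\zeta_{k+1}^2\Big)-\frac{4K\ell_k}{\sqrt{\tau_k}}-o(\tau_k).$$

The sequence $F_k$ is bounded and has increments $O(\sqrt{\tau_k})$, so Lemma B.1(b) applies to it. Take conditional expectations, divide by $K\tau_k$, and average. With (16) and (22), this yields
$$4L_t\ge\operatorname{avg}_t\Big(I_kF_k\Big[\frac{K\sigma^2}4-5u_k\Big]\Big)-o(1).\tag{23}$$

**Step 3: choice of $K$.** By Proposition A.1, there is a deterministic $M$ such that $\{k:u_k>M\}$ has upper density at most $\nu/2$. The times with $s_k=s$ and $u_k\le M$ then have lower density at least $\nu/2$. If $K\ge40M/\sigma^2$, each such time contributes at least $e^{-2KM}K\sigma^2/8$ to the sum in (23).

A summand can be negative only if $u_k>K\sigma^2/20$, and it is then at least $-5u_k$. By the Gaussian average in Proposition A.1, these terms lower the average by at most $Ce^{-cK^2}$ in the limit, with $c,C$ independent of $K$. Therefore
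$$4\liminf_tL_t\ge\frac{\nu K\sigma^2}{16}e^{-2KM}-Ce^{-cK^2}.$$
The right side is positive for a large deterministic $K$. This completes the proof of Theorem 3.5. ∎

## D Convergence and Divergence of the Tables

In S and T, (7) gives
$$V_t(s)=V_0(s)+\sum_{k<t}\alpha_k\sqrt{\tau_k}\,\frac{I_k(s)\bar R_k(s)}{\sqrt{\tau_k}}+\sum_{k<t}\alpha_kM^V_{k+1}(s).\tag{24}$$
The last sum converges almost surely, because $Q_k$ is bounded and $q>1/2$.

**Proof of Theorem 3.2.** Proposition A.1 gives $Q_t\to Q^\star$. The terms of the first sum in (24) are at most $2\alpha_k\sqrt{\tau_k}\,u_k$ in absolute value. If $p+2q>2$, they are summable because $u_k=O(\sqrt{\log k})$. Otherwise their sum is $O(\Gamma_t)$ by Lemma B.1(d). Since $A_t=Q_t-V_t$, the first part follows.

For the second part, let $\pi_\infty=\Pi(Q^\star)$ and split (2) as
$$\Delta V_k(s)=\omega_k\,\pi_\infty\cdot\Delta Q_k(s,\cdot)+\omega_k\big(\pi_k(\cdot|s)-\pi_\infty\big)\cdot\Delta Q_k(s,\cdot).$$
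The series of first terms converges by Abel's test, since $\omega_k$ is monotone and bounded and $Q_k$ converges. As $\omega_k\tau_k\le\alpha_k$, the second term has conditional mean $O(\alpha_k\|e_k\|^2)=O(\alpha_k\tau_k\log k)$ and conditional variance $O(\alpha_k^2)$. Both are summable, so this series converges too. ∎

**Proof of Theorem 3.3.** By (18) and Theorem 3.5,
$$\langle\bar R\rangle\approx-(\theta-\epsilon)L_t(s).\tag{25}$$
Here $\theta-\epsilon$ equals $1-\epsilon$ in T and $\beta(1-\epsilon)/(1+\beta)$ in S, so it is positive. The lower and upper limits of $L_t(s)$ lie between positive deterministic constants. Apply Lemma B.1(d) to (24), with $\mu_k=\alpha_k\sqrt{\tau_k}$. ∎

**Proof of Corollary 3.4.** Summing (3) gives
$$V_t(s)=V_0(s)+\frac1{1+\beta}\Big[\Phi_t(s)-\Phi_0(s)-(1-\epsilon)\sum_{k<t}\ell_k(s)\Big].$$
Under $P$, Theorem 3.3 therefore implies $\sum_k\ell_k(s)=\infty$ almost surely. For large $n$, Assumption 1 holds for $P^{(n)}$ and $\lim_t\Phi_t(s)\le1/(1-\gamma)$. Since churn is nonnegative, for every $T$ we have
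$$V^{(n)}_\infty(s)\le C-\frac{1-\epsilon}{1+\beta}\sum_{k<T}\ell_k(s),$$
with $C$ independent of $n$ and $T$. The sum is a fixed function of the first $T$ transitions, whose law is continuous in the kernel. Let $n\to\infty$ and then $T\to\infty$. ∎

## E Duplicated Actions

**Proof of (4).** Eventually every $g_k(s)$ is optimal. From then on the conditional law of $s_{k+1}$ is $P_\epsilon(\cdot|s_k)$, and
$$-R_k(s,g_k(s))=\big[(I-\gamma P^\star)w_k\big](s).\tag{26}$$

Fix $s$. Since $P_\epsilon$ is irreducible, the Poisson equation $f-P_\epsilon f=\mathbf 1_{\{s\}}-d(s)$ has a solution. Let $X_k$ be adapted, with $X_k=O(\sqrt{\log k})$ and $\Delta X_k\to0$. Eventually,
$$(I_k(s)-d(s))X_k=X_k\big[f(s_k)-f(s_{k+1})\big]+X_k\big[f(s_{k+1})-\mathbb E_kf(s_{k+1})\big].$$
The first term averages to zero by summation by parts, and the second by Lemma B.1(a). Hence
$$\operatorname{avg}_t(I_k(s)X_k)\approx d(s)\operatorname{avg}_t(X).\tag{27}$$

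Take $X_k=[(I-\gamma P^\star)w_k](s)/\sqrt{\tau_k}$, which qualifies by Proposition A.1 and (15). By (26), the left side of (27) is $B_t(s)+o(1)$. Theorem 3.5 now gives (4).

**The limit of the churn.** At an untied state, $\ell_k(s)=0$ eventually, so $L_t(s)\to0$. At a state with exactly two optimal actions $a_1,a_2$, put
$$x_k=\frac{Q_k(s,a_1)-Q_k(s,a_2)}{\sqrt{\tau_k}}.$$
The two actions have the same transition law and the same optimal value, hence the same reward. So eventually $R_k(s,a_i)-R_k(s,g_k(s))=Q_k(s,g_k(s))-Q_k(s,a_i)$. Averaging (17) over $a_1$ and $a_2$ gives
$$L_t(s)\approx\tfrac12\operatorname{avg}_t(I_k(s)|x_k|).\tag{28}$$

Eventually exactly one of the two actions is $g_k(s)$, so their probabilities are $b$ and $1-\epsilon+b$ in some order. With $v=v(s)$, (1) and (15) give
$$\Delta x_k=O(\sqrt{\tau_k}),\qquad\mathbb E_k\Delta x_k=-\tau_kI_kx_k+o(\tau_k),\qquad\mathbb E_k(\Delta x_k)^2=\tau_kI_kv+o(\tau_k).$$

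Let $\varphi$ be bounded, with a bounded Lipschitz derivative. Apply Taylor's formula and Lemma B.1(b) to $X_k=\int_0^{x_k}\varphi$. This yields
$$\operatorname{avg}_t\Big(I_k\Big[\frac v2\varphi'(x_k)-x_k\varphi(x_k)\Big]\Big)\approx0.\tag{29}$$

We use the following form of Stein's lemma (Chen et al., 2011, Lemma 2.4, after rescaling). If $v>0$, $N\sim\mathcal N(0,v/2)$ and $G$ is Lipschitz, then
$$\frac v2\varphi'(x)-x\varphi(x)=G(x)-\mathbb EG(N)$$
has a bounded solution with a bounded Lipschitz derivative. Take $G(x)=|x|$. Then (29), (28), and (27) with $X_k=1$ give
$$L_t(s)\to\tfrac12d(s)\,\mathbb E|N|=d(s)J(s).$$

If $v=0$, take $\varphi=\tanh$ in (29). For every $\varepsilon'>0$ we have $|x|\le\varepsilon'+x\tanh(x)/\tanh(\varepsilon')$, so (28) gives $L_t(s)\to0=d(s)J(s)$.

**Proof of (5) and (6).** Equation (5) follows from (4) and Lemma B.1(d) with $\mu_k=\sqrt{\tau_k}$. Equation (6) follows from (24), (25) and Lemma B.1(d) with $\mu_k=\alpha_k\sqrt{\tau_k}$. ∎
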